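# Measuring Redundancy without Global Access: Optimal ℓ₁ Embeddings of the Variation of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertically distributed feature selection measures redundancy by the variation of information, a distance defined from the joint table of two features. We determine how well this distance can be read from hashes computed on each feature separately. For features with at most $q$ values, and for any number of instances, we give a hash that embeds the variation of information, normalized or not, into $\ell_1$ with distortion $O(\log q)$. With Bourgain's theorem and a matching lower bound, this shows that the worst-case distortion for $n$ features is $\Theta(\log\min\{n,q\})$. A ratio of order $\log q$ between far and near distances is also necessary and sufficient for a data-oblivious distribution to bring near features together with polynomially less work than comparing all pairs. Finally, we give sketches of $\mathrm{poly}(q/\epsilon)$ bits that compare the unnormalized distance with a given threshold up to a factor $1+\epsilon$. For any factor $1<c<2$, the $c$-approximate closest pair between two sets of features is then truly subquadratic for every fixed $q$. Under the Orthogonal Vectors Conjecture, its exponent tends to 2 as $q$ grows.

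## Introduction

When a dataset has many features, it is natural to divide them among machines. Relevance is then easy to compute, since each machine can hold the class labels. Redundancy is harder, because it concerns pairs of features that may never meet.

Abbasi Zadeh, Ghadiri, Mirrokni, and Zadimoghaddam (2017) identified this as the main obstacle to vertical distribution. They measured redundancy by the normalized variation of information, sent each feature to a few random machines, and approximated the maximum sum of distances within a constant factor. Their guarantee concerns that one objective. It does not find which features are redundant: with $m$ machines, two given features are unlikely to meet unless each is sent to about $\sqrt m$ random machines.

We study the underlying question. Can a machine look at one feature and compute a summary that reveals its distance to every other feature? Hashing does this for Hamming and Euclidean distances. The variation of information presents two further difficulties. It ignores the names of values, so features at distance zero may disagree on every instance. Also, the effect of changing one instance depends on how frequent its values are.

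### Our Contributions

We make three contributions. Throughout, features have at most $q$ values.

- **The $\ell_1$ distortion.** We give a data-oblivious hash with distortion $O(\log q)$, independent of the numbers of features and instances (Theorem 1). The distortion is therefore constant for a fixed number of bins. We prove that $\Omega(\log\min\{n,q\})$ is necessary, even for an embedding that sees all $n$ features and uses squared Euclidean distances (Theorem 4).
- **A threshold for oblivious distribution.** Suppose near pairs must meet and far pairs are $c$ times farther apart. Hashing achieves multiplicity $\lceil m^{O(\log q/c)}\rceil$ and keeps far pairs mostly apart once $c$ is a large multiple of $\log q$ (Theorem 2). If $c$ is a small multiple of $\log q$, every data-oblivious scheme does quadratic work in the worst case (Theorem 5).
- **Accuracy $1+\epsilon$ for bounded alphabets.** We give threshold sketches whose size depends only on $q$ and $\epsilon$, and deduce a truly subquadratic closest-pair algorithm for each fixed $q$ (Theorem 3). Under the Orthogonal Vectors Conjecture, no exponent below 2 works for all $q$ at any approximation factor below 2 (Theorem 6).

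The results are theoretical, and we have not optimized the constants.

## Related Work

**Diversity Maximization.** Abbasi Zadeh et al. (2017) and Ghadiri and Schmidt (2019) analyze the variation of information only as a general metric. Distances of negative type, that is, squared Euclidean distances, admit an approximation scheme for max-sum diversity (Cevallos, Eisenbrand, and Zenklusen 2017). Jakobsen (2014) showed that mutual information matrices need not be positive semidefinite; see also Robertson (2026). Theorem 4 determines how far the variation of information can be from negative type.

**Hashing and Information Measures.** The two metrics are studied by Rajski (1961) and Meilă (2007). Bourgain (1985) embeds every $n$-point metric into $\ell_1$ with distortion $O(\log n)$, using all its distances. We know of no earlier published bound for these metrics that depends on $q$ alone. Chen et al. (2019) hash divergences between probability vectors, which do not depend on a joint table. Ferdosi, Gholamidavoodi, and Mohimani (2020) find pairs with large mutual information in subquadratic time, with a guarantee for binary data.

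**Borrowed Techniques.** We use min-hashing (Broder 1997), its connection to $\ell_1$ (Charikar 2002), hash amplification (Indyk and Motwani 1998), and table lookup on sketches (Kushilevitz, Ostrovsky, and Rabani 2000). Lemma 2 is a Poisson form of the representation of entropy by singleton counts (Zhang 2012). Lemma 3 resembles reconciliation of sets of sets (Mitzenmacher and Morgan 2018).

Our lower bounds use the spectral method of Linial, London, and Rabinovich (1995), noise comparisons as in O'Donnell, Wu, and Zhou (2014), and the reduction framework of Rubinstein (2018). The gadget in Theorem 6 is similar to the pairing used for amortized conditional disclosure of secrets by Applebaum et al. (2017).

## Modeling Redundancy across Machines

There are $d$ instances, and $\mu$ is the uniform measure on them. A *feature* is a function on the instances with at most $q\ge2$ values. Its *cells* are its nonempty level sets. Logarithms are natural unless stated otherwise.

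**Definition 1.** *The variation of information and its normalized version are*
$$V(X,Y)=H(X\mid Y)+H(Y\mid X),\qquad \mathrm{VI}(X,Y)=\frac{V(X,Y)}{H(X,Y)},$$
*where $0/0=0$.*

Both are metrics once features with the same cells are identified. The distance DIST of Abbasi Zadeh et al. is $\lambda\,\mathrm{VI}(X,Y)+w(X)+w(Y)$ for distinct features, where $w\ge0$ is a scaled relevance score.

A *piece* is a nonempty intersection $A\cap B$ of a cell $A$ of $X$ and a cell $B$ of $Y$. For an instance $\omega\in A\cap B$, put
$$\iota(\omega)=\ln\frac{\mu(A)}{\mu(A\cap B)}+\ln\frac{\mu(B)}{\mu(A\cap B)}.\tag{1}$$
Then $V=\mathbb E\,\iota$. If $V>0$, some piece occupies at most half of a cell, so $(\ln 2)/d\le V\le 2\ln q$.

**Definition 2.** *An oblivious placement is a random tuple $(T_1,\dots,T_m)$ of sets of possible features, drawn independently of the dataset. Machine $\ell$ receives the $n_\ell$ features of the dataset that lie in $T_\ell$. The placement catches $r$-pairs if every pair with $\mathrm{VI}\le r$ shares a machine with probability at least $1/2$. Its work is $\mathbb E\sum_\ell n_\ell^2$.*

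The work counts local comparisons. The *multiplicity* is the largest number of machines that receive one feature. A dataset is *$s$-separated* if all its pairs have $\mathrm{VI}\ge s$.

## Algorithm InfoHash

For $t>0$, a *$t$-sample* is a sequence of independent uniform instances whose length is Poisson with mean $1/t$. A feature partitions the positions of a sample according to its values.

```
Algorithm 1: InfoHash
Input: A feature X.
Shared randomness: a fair coin, a uniform instance ω,
    a uniform ordering of the instances,
    a uniform t in (0,1], and a t-sample.
1  if the coin is heads then
2      return the first instance of the cell of X that contains ω;
3  else
4      return the partition that X induces on the sample;
```

**Theorem 1.** *For all features $X,Y$ with at most $q$ values, the hash $h$ of Algorithm 1 satisfies*
$$\frac{V(X,Y)}{48\ln q}\le\Pr[h(X)\ne h(Y)]\le 3V(X,Y).$$
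*There is also a data-oblivious hash $\tilde h$ with*
$$\frac{\mathrm{VI}(X,Y)}{140\ln q}\le\Pr[\tilde h(X)\ne\tilde h(Y)]\le 21\,\mathrm{VI}(X,Y).$$
*Both take expected time $\mathrm{poly}(d)$. In particular, $V$, $\mathrm{VI}$ and DIST embed into $\ell_1$ with distortion $O(\log q)$.*

*Proof sketch.* Line 2 captures $\iota$ up to the level $4\ln q$, losing a factor $O(\log q)$. This alone is not enough, since $\iota$ can be as large as $\ln d$ for binary features. Large values of $\iota$ come from tiny pieces of much larger cells. Line 4 detects such a piece at the scales between its own mass and the mass of its cell, and integration over these scales produces the missing logarithm. Full proofs of all results are in the appendix. □

**Theorem 2.** *For $r>0$, $c\ge1$ and $m\le n$, there is an oblivious placement that catches $r$-pairs with multiplicity at most $\lceil m^\gamma\rceil$, where $\gamma=O(\log q/c)$. A pair with $\mathrm{VI}\ge cr$ shares $O(m^{2\gamma-1})$ machines in expectation. The work on any $cr$-separated dataset of $n$ features is $O(n^2m^{2\gamma-1})$.*

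A decoder that does more than test equality can be much more accurate. In the *$c$-closest pair* problem, we are given two sets of $n$ features. We must output one feature from each, at distance at most $c$ times the minimum, with probability at least $2/3$.

**Theorem 3.** *(a) For all $q,d$, $r>0$ and $0<\epsilon<1$, there is a sketch of $\mathrm{poly}(q/\epsilon)$ bits, using shared randomness, such that the sketches of $X$ and $Y$ distinguish $V\le r$ from $V\ge(1+\epsilon)r$ with probability at least $2/3$.*

*(b) For every fixed $q$ and $c>1$, there is $\delta>0$ such that $c$-closest pair under $V$ or $\mathrm{VI}$ can be solved in time $n^{2-\delta}\mathrm{poly}(d)$.*

## Lower Bounds

The distortion in Theorem 1 cannot be improved, even with global access to the data.

**Theorem 4.** *Let $n,q\ge2$. Over all $d$ and all datasets of $n$ features with at most $q$ values, the worst-case distortion needed to embed $V$ into $\ell_1$ is $\Theta(\log\min\{n,q\})$. The same holds for $\mathrm{VI}$, and for squared Euclidean distance in place of $\ell_1$.*

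The factor $\log q$ in Theorem 2 is needed by every oblivious placement, whatever its multiplicity.

**Theorem 5.** *There is an absolute constant $a$ with the following property. For all $q\ge2$, all $m,n$, and all sufficiently large $d$, every oblivious placement that catches $(a/\ln q)$-pairs has work at least $n^2/3$ on some $\frac12$-separated dataset of $n$ features.*

Finally, the exponent in Theorem 3(b) must depend on $q$, conditionally. The Orthogonal Vectors Conjecture states that for every $\delta>0$ there is $C$ such that no randomized $O(N^{2-\delta})$-time algorithm detects an orthogonal pair between two sets of $N$ vectors in $\{0,1\}^{C\log N}$.

**Theorem 6.** *Assume the Orthogonal Vectors Conjecture. For every $\delta>0$ and $1\le c<2$, there is a constant $q$ such that $c$-closest pair, under either $V$ or $\mathrm{VI}$, cannot be solved in time $n^{2-\delta}\mathrm{poly}(d)$ on features with at most $q$ values.*

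## Conclusions

The number of values of a feature controls how well redundancy can be measured without global access. The factor $\log q$ is tight for $\ell_1$ embeddings and for oblivious placement. Bounded alphabets allow any fixed accuracy in subquadratic time.

Theorem 5 says nothing about placements that adapt to the dataset, and Theorem 6 stops at factor 2. We do not settle whether some constant factor can be achieved with a subquadratic exponent that is independent of $q$.

## Appendix

### Omitted proofs

Fix $X$ and $Y$, and let $\varphi(t)$ be the probability that they induce different partitions on a $t$-sample. A set of mass $a$ is hit with probability $1-e^{-a/t}$, and disjoint sets are hit independently. The partitions differ exactly when two pieces of one cell, of either feature, are hit. We write $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$.

**Lemma 1.** *We have*
$$\int_0^\infty\varphi\le4V\qquad\text{and}\qquad V\le\mathbb E\min\{\iota,4\ln q\}+16\int_0^1\varphi.$$

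*Proof.* In each cell $B$ of $Y$, choose one largest piece and call the others *minor*.

For the first inequality, suppose two pieces of $B$ are hit. Then some minor piece and its complement in $B$ are both hit. If that piece has mass $a$ and $\mu(B)=b$, then $b\ge2a$, and this probability integrates to at most
$$\int_0^\infty\min\{1,a/t\}\min\{1,b/t\}\,dt=a\left(2+\ln\frac ba\right)\le4a\ln\frac ba.$$
The sum over minor pieces is at most $4H(X\mid Y)$. The cells of $X$ contribute at most $4H(Y\mid X)$ in the same way.

For the second inequality, let $\ell(\omega)$ be the second term of (1). By symmetry, it suffices to prove
$$\mathbb E(\ell-2\ln q)^+\le8\int_0^1\varphi.\tag{2}$$
Let $e_B$ be the total mass of the minor pieces of $B$, and put
$$G(t)=\sum_{B:\,\mu(B)\ge t}e_B.$$
If every $e_B$ is zero, then $\ell=0$ and we are done. Assume otherwise.

Consider a cell with $\mu(B)\ge t$. Divide its pieces into two groups, always adding the next piece to the lighter group. The two masses differ by at most the largest piece. So the lighter group has mass at least $e_B/2$, and the heavier has mass at least $t/2$. Both are hit with probability at least
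$$(1-e^{-1/2})(1-e^{-e_B/(2t)})\ge\tfrac17\min\{1,e_B/t\}.$$
These events are independent for different cells. Hence
$$\varphi(t)\ge1-\exp\left(-\tfrac17\min\{1,G(t)/t\}\right)\ge\tfrac18\min\{1,G(t)/t\}.$$
Let $\tau=\sup\{t:G(t)\ge t\}\in(0,1]$. Since $G$ is nonincreasing,
$$8\int_0^1\varphi\ \ge\ \tau+\sum_Be_B\ln^+\frac{\mu(B)}\tau.\tag{3}$$

On a largest piece we have $\ell\le\ln q$, so it contributes nothing to the left side of (2). A minor piece of mass $a$ contributes
$$a\ln^+\frac{\mu(B)}{q^2a}\le a\ln^+\frac{\mu(B)}\tau+a\ln^+\frac\tau{q^2a}\le a\ln^+\frac{\mu(B)}\tau+\frac\tau{q^2}.$$
There are at most $q^2$ pieces, so the total is at most the right side of (3). □

For any random hash $h$, let $h^s$ be a tuple of independent copies of $h$, whose number is Poisson with mean $s$. If $h$ separates a pair with probability $p$, then
$$\Pr[h^s(X)=h^s(Y)]=e^{-sp}.\tag{4}$$

**Proof of Theorem 1.** Let $p_1$ and $p_2$ be the separation probabilities of lines 2 and 4. Given $\omega\in A\cap B$, line 2 produces equal outputs with probability $J=\mu(A\cap B)/\mu(A\cup B)$. We have
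$$\mu(A\cap B)\,\mu(A\cup B)\le\mu(A)\mu(B)\le\mu(A\cup B)^2,$$
so $e^{-\iota}\le J\le e^{-\iota/2}$. Therefore $p_1\le V$. By concavity of $1-e^{-x/2}$,
$$p_1\ge\frac{1-q^{-2}}{4\ln q}\,\mathbb E\min\{\iota,4\ln q\}\ge\frac{\mathbb E\min\{\iota,4\ln q\}}{6\ln q}.$$
Since $p_2=\int_0^1\varphi$, Lemma 1 gives $p_2\le4V$ and
$$V\le6p_1\ln q+16p_2\le24(p_1+p_2)\ln q.$$
The bounds on $p=(p_1+p_2)/2$ follow.

Repeated instances in a sample do not affect whether the partitions differ. We may therefore implement line 4 by including each instance independently with probability $1-e^{-1/(td)}$. This takes polynomial time.

*Normalization.* Give constant features a special hash value. For the others, draw a shared uniform $U\in[0,1)$ and, independently, a shared copy $h_j$ of $h^{e^{-j}}$ for each integer $j$. Define
$$j(X)=\lfloor\ln H(X)+U\rfloor,\qquad\tilde h(X)=\big(j(X),h_{j(X)}(X)\big).$$
This uses $O(1/H(X))=O(d)$ copies of $h$ in expectation.

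The claimed bounds are immediate if a feature is constant. Otherwise, let $H=H(X)\ge H(Y)=H'>0$. Then $V/(2H)\le\mathrm{VI}\le V/H$. The levels differ with probability at most
$$\min\{1,\ln(H/H')\}\le2(1-H'/H)\le2V/H.$$
If both levels equal $j$, then $1/(eH)\le e^{-j}\le e/H$. By (4), the total separation probability is at most $(2+3e)V/H\le21\,\mathrm{VI}$. For every value of $U$, it is at least
$$1-e^{-p/(eH)}\ge1-\exp\left(-\frac{\mathrm{VI}}{48e\ln q}\right)\ge\frac{\mathrm{VI}}{140\ln q}.$$

*Embedding.* For each outcome of the shared randomness, map a feature to half the indicator vector of its hash value. Concatenate these vectors, weighted by their probabilities. The resulting $\ell_1$ distance is the separation probability. For DIST, rescale and add one private coordinate of value $w(X)$ for each feature. □

**Proof of Theorem 2.** Put $s=140\ln q\ln m/(cr)$ and $\gamma=2940\ln q/c$. By (4), $\tilde h^s$ has collision probability at least $m^{-\gamma}$ when $\mathrm{VI}\le r$, and at most $1/m$ when $\mathrm{VI}\ge cr$.

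Take $C=\lceil m^\gamma\rceil$ independent copies. Compose each with an independent random function to the machines, and send a feature to the resulting machines. A near pair meets with probability at least $1-1/e$. A far pair shares at most $C^2/m+C/m$ machines in expectation. On a $cr$-separated dataset, the work is at most $nC+2n^2C^2/m=O(n^2m^{2\gamma-1})$. □

We need two lemmas for Theorem 3. For a partition $\pi$, let $s(\pi)$ be its number of singleton blocks. Write $\pi\wedge\sigma$ for the common refinement, and put
$$g(\pi,\sigma)=2s(\pi\wedge\sigma)-s(\pi)-s(\sigma).$$

**Lemma 2.** *Let $\pi_t,\sigma_t$ be the partitions induced by $X,Y$ on a $t$-sample. Then $0\le g(\pi_t,\sigma_t)\le2q^2$ and $\int_0^\infty\mathbb E\,g(\pi_t,\sigma_t)\,dt=V$.*

*Proof.* A singleton of either partition is a singleton of the refinement, which has at most $q^2$ blocks. This gives the bounds. Let $a$ denote the mass of a piece and $b$ the mass of its cell of $Y$. Then
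$$\mathbb E[s(\pi_t\wedge\sigma_t)-s(\sigma_t)]=\sum_{\text{pieces}}\frac at\left(e^{-a/t}-e^{-b/t}\right).$$
By Frullani's integral, each term integrates to $a\ln(b/a)$. These sum to $H(X\mid Y)$. Adding the symmetric identity finishes the proof. □

**Lemma 3.** *For every $k\ge1$, partitions of a finite set have a sketch of $\mathrm{poly}(k)$ bits, using shared randomness, with the following property. If $\pi$ and $\sigma$ agree after deleting at most $k$ elements, their sketches determine $g(\pi,\sigma)$ with probability at least $0.99$.*

*Proof.* Let $D$ be the deleted set. Let $\mathcal A$ and $\mathcal B$ consist of the blocks that occur only in $\pi$ and only in $\sigma$, respectively. Common blocks do not contribute to $g$. A block in $\mathcal A$ either meets $D$, or equals $B\setminus D$ for a block $B$ of $\sigma$ that meets $D$. Hence $|\mathcal A|\le2k$, and likewise $|\mathcal B|\le2k$.

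Color the elements independently and uniformly with $L$ colors. Let $\chi(A)\in\mathbb F_3^L$ list the color counts of $A$ modulo 3. We use the following fact.

(∗) If $|A\triangle B|\ge j$ and $1\le j\le k+1$, then $\chi(A)-\chi(B)$ has at least $j$ nonzero entries, except with probability $O(k^2/L)$.

To see this, expose the colors of all but $j$ elements of $A\triangle B$. If the partial sum has at least $2j$ nonzero entries, at least $j$ survive. Otherwise, except with probability at most $3j^2/L$, the last $j$ colors are distinct and avoid its support.

*The sketch.* The *type* of a block $A$ is $(\chi(A),\min\{|A|,2k+1\})$. Form the vector that counts the blocks of each type modulo 3. Store its syndrome under a ternary linear code of minimum distance greater than $8k$. By the Gilbert–Varshamov bound, $O(k(L+\log k))$ symbols suffice.

By (∗) with $j=1$, the blocks in $\mathcal A\cup\mathcal B$ have distinct types. The difference of the two count vectors is then $+1$ on the types of $\mathcal A$, $-1$ on those of $\mathcal B$, and zero elsewhere. It has at most $4k$ nonzero entries, so the decoder recovers it.

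*Decoding.* Call $A\in\mathcal A$ *large* if $|A|>2k$. It has a unique *partner* $B\in\mathcal B$ with $A\setminus D=B\setminus D$. The pair satisfies $|A\triangle B|\le k$, and its *core* $A\cap B$ has at least two elements. Every other $B'\in\mathcal B$ misses $A\setminus D$, so $|A\triangle B'|\ge k+1$. By (∗), the decoder can identify all partners.

Let $W$ be the union of $\mathcal A$, which is also the union of $\mathcal B$, with the cores removed. Then $|W|\le4k^2+k$. Except with probability $O(k^4/L)$, the elements of $W$ have distinct colors.

The decoder can now read off the colors in the intersection of each block with $W$. For a large $A$ and its partner $B$, these are the $+1$ and $-1$ entries of $\chi(A)-\chi(B)$. Every other block of $\mathcal A\cup\mathcal B$ lies in $W$, and its colors form the support of its vector $\chi$.

Every intersection $A\cap B$ is either a core or a subset of $W$. The decoder thus knows which intersections and which blocks are singletons, and so it knows $g$. The total failure probability is $O(k^4/L)$, so $L=O(k^4)$ suffices. □

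**Proof of Theorem 3(a).** The sketch has two parts. The decoder answers "near" only if both accept.

*A coarse test.* The first part is a constant-length random fingerprint of $h^s(X)$, with $s=1/(300r)$. It accepts if the fingerprints agree. By Theorem 1 and (4), it accepts with probability at least $0.99$ if $V\le r$. For a suitable $r'=O(r\log q)$, it rejects with probability at least $0.99$ if $V>r'$. We may therefore assume $V\le r'$.

*An estimator.* Put $K=10^4q^2/\epsilon^2$ and $t_0=\epsilon r/(8q^2)$. Draw a Poisson process of rate $K/r$ on $[t_0,\infty)$, and an independent $t$-sample for each of its points $t$. Discard samples of length less than two, on which $g=0$. The remaining samples have expected total length $O\big((K/r)(1+\ln^+(1/t_0))\big)$.

Let $\pi$ and $\sigma$ be the disjoint unions of the partitions that $X$ and $Y$ induce on these samples. Then $Z=g(\pi,\sigma)$ is the sum of the values of $g$ on the samples. Lemma 2 and the moment formulas for Poisson sums give
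$$\frac Kr\left(V-\frac{\epsilon r}4\right)\le\mathbb EZ\le\frac{KV}r,\qquad\operatorname{Var}Z\le2q^2\,\mathbb EZ.$$
Accept if $Z\le K(1+\epsilon/2)$. If $V\le r$, then $\mathbb EZ\le K$. If $V\ge(1+\epsilon)r$, the mean exceeds the threshold by at least $\epsilon\,\mathbb EZ/7$. In both cases, Chebyshev's inequality bounds the error probability by $98q^2/(\epsilon^2K)<0.01$.

*Computing the estimator.* Call a piece *dominant* if it holds more than half of each of its two cells. The features induce the same partition on the union of the dominant pieces. Elsewhere $\iota\ge\ln2$, so the remaining instances have mass at most $2r'$. Call a sampled position *stray* if its instance is one of these.

By Lemma 1, the expected number of samples on which the partitions differ is at most $4Kr'/r$. The number of strays in a $t$-sample is Poisson with mean at most $2r'/t$. By its second factorial moment, the expected number of samples with more than $j\ge1$ strays is at most
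$$\frac Kr\int_{t_0}^\infty\frac{4r'^2}{j^2t^2}\,dt=\frac{32Kq^2}{\epsilon j^2}\left(\frac{r'}r\right)^2.$$
This is at most $0.01$ for some $j=\mathrm{poly}(q/\epsilon)$.

Delete the strays from the samples on which the partitions differ. This makes $\pi$ and $\sigma$ agree. With probability at least $0.98$, it deletes at most $k=\lceil400jKr'/r\rceil=\mathrm{poly}(q/\epsilon)$ positions. The second part of the sketch is that of Lemma 3, which then recovers $Z$. The total error probability is below $1/3$. □

**Proof of Theorem 3(b).** Choose $\epsilon<1$ with $(1+\epsilon)^3\le c$, and consider $V$ first. Pairs at distance zero are found by sorting the partitions. Otherwise, try $O(\log d)$ thresholds $r$, spaced by factors of $1+\epsilon$, that cover $[(\ln2)/d,\,2\ln q]$.

For each $r$, divide the first set into groups of size at most $N=\lceil n^\delta\rceil$. A majority vote over $O(\log N)$ independent sketches has error probability at most $1/(10N)$ per pair. If $\delta<1/4$ is small enough in terms of $q$ and $\epsilon$, the concatenated sketch has $O(\sqrt n)$ possible values.

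For each group and each possible value, record one member of the group that the vote accepts, if there is one. This takes time $O(n^{3/2}\log n)$. For each feature of the second set, look up its sketch in every group and compute its exact distance to the recorded member. Output the best pair found. The total time is $n^{2-\delta}\mathrm{poly}(d)$.

Let $(X,Y)$ be optimal, and take the least threshold $r\ge V(X,Y)$. With probability at least $0.9$, all votes between $Y$ and the group of $X$ are correct. We then find a pair within a factor $(1+\epsilon)^2$ of the optimum. Sketching takes expected time $\mathrm{poly}(d)$ per feature, and a time cutoff adds only a small constant failure probability.

For the normalized distance, note that $\mathrm{VI}=2x/(1+x)$ with $x=V/(H(X)+H(Y))$. Divide each set into $O(\log d)$ classes whose entropies agree within a factor $1+\epsilon$, with a separate class for entropy zero. Run the algorithm on every pair of classes. This approximates the minimum of $x$, and hence of $\mathrm{VI}$, within $(1+\epsilon)^3$. □

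**Proof of Theorem 4.** Every finite $\ell_1$ metric is squared Euclidean. The upper bounds thus follow from Theorem 1 and Bourgain's theorem, and it suffices to prove the lower bound for squared Euclidean distance.

Let $\mathbb F=\mathbb F_{49}$. Garcia and Stichtenoth (1995) give function fields over $\mathbb F$ whose genera $g$ tend to infinity with bounded consecutive ratios, and which have at least $6g$ rational places. Choose distinct rational places $P_0,\dots,P_{5g}$.

By the Riemann–Roch theorem, $\mathcal L(2gP_0)$ has a basis $f_1,\dots,f_R$ with $R=g+1$. For $1\le i\le5g$, let $v_i=(f_1(P_i),\dots,f_R(P_i))^\top$. A nonzero function in this space has at most $2g$ zeros, so the $v_i$ span $\mathbb F^R$. Let $\mathcal M$ be the linear span of the matrices $v_iv_i^\top$.

*An expander with steps of rank at most one.* Consider the walk on $\mathcal M$ that adds $\Delta=\alpha v_iv_i^\top$, with $\alpha\in\mathbb F$ and $i$ uniform. Its characters correspond to linear functionals $\lambda$ on $\mathcal M$. The eigenvalue of $\lambda$ is the fraction of indices with $\lambda(v_iv_i^\top)=0$.

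The numbers $\lambda(v_iv_i^\top)$ are the values at $P_i$ of a function $\sum\lambda_{jk}f_jf_k\in\mathcal L(4gP_0)$. For $\lambda\ne0$, at most $4g$ of them vanish. Every nontrivial eigenvalue is therefore at most $4/5$. For any map $F$ into Euclidean space and independent uniform $M,M'\in\mathcal M$, Parseval's identity gives
$$\mathbb E\|F(M)-F(M')\|^2\le5\,\mathbb E\|F(M)-F(M+\Delta)\|^2.\tag{5}$$

Summing $v_iv_i^\top$ over a basis gives a matrix $M_0\in\mathcal M$ of rank $R$. Since $\operatorname{rank}M+\operatorname{rank}(M+M_0)\ge R$, the average rank in $\mathcal M$ is at least $R/2$.

*The features.* The instances are the pairs $(x,y)\in\mathbb F^R\times\mathbb F^R$. Define $X_M(x,y)=Mx+y$. If $k=\operatorname{rank}(M-M')$, then
$$H(X_M)=R\ln49,\qquad H(X_M,X_{M'})=(R+k)\ln49.$$
So $V=2k\ln49$ and $\mathrm{VI}=2k/(R+k)$. After scaling, either distance lies between $k$ and $2k$. By (5), an embedding of distortion $\kappa$ satisfies $R/2\le10\kappa$.

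There are at most $49^{5R}$ features, each with $49^R$ values. For large $\min\{n,q\}$, take the largest available $R$ with $49^{5R}\le\min\{n,q\}$, and add arbitrary features to reach $n$. This gives $\kappa=\Omega(\log\min\{n,q\})$. For bounded $\min\{n,q\}$ the claim is trivial. □

**Proof of Theorem 5.** For an absolute constant $b\ge2$ and every $q$, there is a symmetric stochastic $q\times q$ matrix $W$ with at most $b$ nonzero entries per row and all nontrivial eigenvalues in $[0,1/2]$. A fixed power of the lazy walk on a constant-degree expander is such a matrix. Put $a=3\ln b$.

*A near pair.* Let $X$ be uniform in $[q]^d$, and obtain $Y$ by applying the channel $W$ independently on each instance. As $d\to\infty$, their joint table converges in probability to $W/q$. This table has $V\le2\ln b$ and joint entropy at least $\ln q$. Hence $\mathrm{VI}(X,Y)\le a/\ln q$ with probability $1-o(1)$, and the pair shares at least $1/2-o(1)$ machines in expectation.

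*A separated dataset.* Draw a uniform $Z\in[q]^d$. Each of $X_1,\dots,X_n$ independently copies each entry of $Z$ with probability $2^{-1/2}$, and otherwise draws a fresh uniform value. Any two are related by the channel $W'$ that keeps a value with probability $1/2$ and otherwise resamples it.

By convexity, the mutual information of this channel is at most $\frac12\ln q$, so its table has $\mathrm{VI}\ge2/3$. The dataset is therefore $\frac12$-separated with probability $1-o(1)$.

*Comparison.* All nontrivial eigenvalues of $W'$ equal $1/2$. In an eigenbasis of $W$, we see that $W'^{\otimes d}-W^{\otimes d}$ is positive semidefinite. Thus, for every $T\subseteq[q]^d$ and $i\ne j$,
$$\Pr[X_i,X_j\in T]=q^{-d}\,\mathbf 1_T^\top W'^{\otimes d}\mathbf 1_T\ge q^{-d}\,\mathbf 1_T^\top W^{\otimes d}\mathbf 1_T=\Pr[X,Y\in T].$$
Sum over the machines and average over the placement. Each pair $X_i,X_j$ shares at least $1/2-o(1)$ machines in expectation. This also holds for $i=j$, since a feature is at distance zero from itself.

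The average work is therefore at least $(1/2-o(1))n^2$. Datasets that are not separated contribute at most $o(1)\cdot mn^2$. For large $d$, some separated dataset has work at least $n^2/3$. □

**Proof of Theorem 6.** We use Theorem 3.1 of Rubinstein (2018). For $2\le T\le D$, disjointness on a universe of size $D$ has a computationally efficient protocol of the following form:

- Merlin sends Alice $O(D\log T/T)$ bits.
- Alice and Bob toss $O(\log D)$ shared coins.
- Bob sends Alice $O(T\log T)$ bits, and she accepts or rejects.

If the sets are disjoint, some message from Merlin makes Alice always accept. Otherwise, every message makes her accept with probability at most $1/2$.

Assume $\delta<1$, and choose $\eta>0$ with $(2-\eta)/(1+\eta)^2>c$. Let $D=C\log N$, where $C$ is given by the conjecture for $\delta/2$. Choose a constant $T$ so that Merlin has at most $N^{\delta/4}$ messages. Repeat the last two steps a constant number of times to reduce the error to $\eta$.

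There are $\mathrm{polylog}\,N$ coin outcomes, and Bob's messages lie in a set $\Sigma$ of constant size. Put $\Gamma=\mathbb F_2^{\Sigma\cup\{*\}}$ and $u=|\Gamma|$. Enlarge $\Sigma$ if necessary so that $2|\Sigma|\le\eta u/2$. In the rest of this proof, entropies are in bits.

*The gadget.* Let $w\in\mathbb F_2^\Gamma$ be uniform. For $S\subseteq\Sigma$, let $P_S(w)$ be the restriction of $w$ to the hyperplane
$$\Gamma_S=\Big\{x\in\Gamma:\ x_*+\sum_{\sigma\in\Sigma\setminus S}x_\sigma=0\Big\}.$$
For $\sigma\in\Sigma$, let $Q_\sigma(w)$ list the sums $w_x+w_{x+e_\sigma}$ over the $u/2$ pairs $\{x,x+e_\sigma\}$. Both variables have entropy $u/2$.

If $\sigma\in S$, half of these pairs lie inside $\Gamma_S$ and half lie outside, so $H(P_S,Q_\sigma)=3u/4$. If $\sigma\notin S$, each pair has exactly one element in $\Gamma_S$, so $H(P_S,Q_\sigma)=u$.

*The features.* An instance consists of a coin outcome, a vector $w$, and a string $z$ of $Mu$ bits, where $M=\lceil2/\eta\rceil$.

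For each vector of Alice and each message of Merlin, create the feature $X=(S,P_S(w),z)$, where $S$ is the set of Bob's messages that she accepts on these coins. For each vector of Bob, create $Y=(\sigma,Q_\sigma(w),z)$, where $\sigma$ is his message on these coins. The number $q$ of values is constant, $d=\mathrm{polylog}\,N$, and after padding with duplicates each set has $n\le N^{1+\delta/4}$ features.

Let $\alpha$ be the acceptance probability for the pair $X,Y$. The chain rule gives
$$V(X,Y)=\frac u2(2-\alpha)+V(S,\sigma),\qquad 0\le V(S,\sigma)\le H(S,\sigma)\le\frac{\eta u}2.$$
An orthogonal pair of vectors therefore yields a pair of features with $V\le(1+\eta)u/2$. Every pair that comes from nonorthogonal vectors has $V\ge(2-\eta)u/2$. All joint entropies lie in $[Mu,(M+2)u]$, so they agree within a factor $1+\eta$. The gap thus exceeds $c$ under both $V$ and $\mathrm{VI}$.

A $c$-closest pair consequently reveals an orthogonal pair whenever one exists. Time $n^{2-\delta}\mathrm{poly}(d)$ would give total time $O(N^{2-\delta/2})$, contradicting the conjecture. □
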